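# Estimating the error distribution of a high-dimensional linear model with arbitrary features, and prediction intervals of variable width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear model with $n$ observations, $p$ unrestricted coefficients, and i.i.d. errors that are independent of the features. The residual bootstrap can fail when $p/n$ does not vanish. We show that the error distribution can nevertheless be estimated consistently if the errors have finite variance, the feature vectors are i.i.d., and $\limsup p/n<1$. Nothing is assumed about the distribution of the features. This gives a bootstrap that is consistent for all estimable contrasts. If the errors also have a bounded density, it gives prediction intervals of variable width with asymptotically correct coverage given the design, at every point of the design's row space.

For sub-exponential errors we characterize the designs under which the error distribution can be estimated. This is possible for all feature distributions if and only if $n-p=n^{1-o(1)}$, and for all fixed designs if and only if $n-2p\to\infty$.

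## 1 Introduction

### 1.1 Overview

A prediction interval for a response $y_0$ should be wide at features $x_0$ where the fitted model is unreliable, and narrow elsewhere. We study how to achieve this for least squares when the coefficients cannot be estimated consistently and the error distribution $F$ is unknown.

Given the features, the prediction error is a known linear combination of independent errors, so it suffices to estimate $F$. If $p/n\to0$, the empirical distribution of the residuals does this for every design. Otherwise the residuals are contaminated by estimation error, and resampling them can fail (Bickel and Freedman 1983; Mammen 1996). El Karoui and Purdom (2018) propose to remove the contamination by deconvolution, for designs that make it approximately Gaussian.

Steinberger and Leeb (2023) avoid estimating $F$. They use quantiles of leave-one-out residuals, which gives intervals of constant width that are valid on average over $x_0$. The slide presentation of that work, which is our starting point, lists variable width as an open question.

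We show that the obstacle itself can be removed. Our main result, Theorem 3, estimates $F$ with no condition on the distribution of the features. The table shows when uniformly consistent estimation of $F$ is possible.

| Errors | All distributions of i.i.d. features | All fixed designs |
|---|---|---|
| Finite variance, (C2) | if $\limsup p/n<1$ | if and only if $p/n\to0$ |
| Sub-exponential, (C3) | if and only if $n-p=n^{1-o(1)}$ | if and only if $n-2p\to\infty$ |

Sufficiency in the upper right entry is the classical result. The other statements are proved below.

The gap between the two columns is already visible in a one-way layout. If all groups have bounded size, $F$ need not be identified. If group membership is i.i.d., some groups are large by chance, and these reveal $F$. Lemma 1 shows that an analogue of these large groups exists under every feature distribution.

### 1.2 The classes of distributions

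Throughout, $1\le p=p_n<n$. The training sample is $T_n=(x_i,y_i)_{i=1}^n$, with design matrix $X$, response vector $y$ and error vector $u$. All distributions may depend on $n$.

**(C1).** For $i=0,\dots,n$ we have $y_i=x_i'\beta+u_i$, with $\beta\in\mathbb R^p$ arbitrary. The $u_i$ are i.i.d. with a mean-zero distribution $F$ and are independent of the features.

Condition (C1) is always in force. We combine it with one of the following.

**(C2).** We have $u_i=\sigma\xi_i$ with $\sigma\in(0,\infty)$ arbitrary. The law of $\xi_i$ belongs to a fixed, uniformly square integrable class $\mathcal U$ of laws with mean zero and variance one.

**(C3).** For a fixed $c>0$, $F$ belongs to the class $\mathcal E_c$ of mean-zero laws with $E\exp(|u_0|/c)\le2$.

Any single law with mean zero and variance one forms an admissible class $\mathcal U$. The upper row of the table refers to consistency for every such class. We measure errors in the quadratic Wasserstein distance $W_2$, divided by $\sigma$ under (C2).

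Let $M$ be the orthogonal projection of $\mathbb R^n$ onto $\mathcal N=\{z:X'z=0\}$, and put $\hat\sigma^2=y'My/\operatorname{rank}M$. We write $\delta=1-p/n$, $e_i$ for the coordinate vectors, and $\iota$ for the imaginary unit.

### 1.3 Pooled leave-one-out residuals

The estimator $\hat F_n$ depends on an integer $L\ge2$ and is computed in four steps.

1. Fix disjoint sets $I_1,\dots,I_L\subset\{1,\dots,n\}$ of size $m=\lfloor\delta n/(2L)\rfloor$, and let $I_0$ consist of the remaining indices. Let $M_l$ be the orthogonal projection onto the vectors of $\mathcal N$ supported in $I_0\cup I_l$. Put $B=L^{-1}\sum_{l=1}^LM_l$.

2. Keep the observations in
$$\mathcal G=\{i\in I_0:\ B_{ii}\ge\delta/8,\ \ |B_{ij}|\le2/L\text{ for all }j\ne i\}.$$
For $i\in\mathcal G$, put $w_{ii}=0$ and $w_{ij}=B_{ij}/B_{ii}$ for $j\neq i$, and set
$$r_i=\frac{(By)_i}{B_{ii}}=u_i+\sum_jw_{ij}u_j,\qquad \tau_i^2=\sum_jw_{ij}^2. \tag{1}$$

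3. Compute
$$\hat\varphi(t)=\frac1{|\mathcal G|}\sum_{i\in\mathcal G}\exp\Big(\frac{\iota t\,r_i}{\hat\sigma}+\frac{t^2\tau_i^2}2\Big). \tag{2}$$
If $\mathcal G$ is empty or $\hat\sigma=0$, put $\hat\varphi=1$.

4. Among laws with mean zero and variance one, choose one whose characteristic function $\psi$ minimizes
$$\rho(\hat\varphi,\psi)=\int\big(1\wedge|\hat\varphi(t)-\psi(t)|\big)e^{-|t|}\,dt$$
up to $1/n$. Let $\hat F_n$ be this law scaled by $\hat\sigma$.

To make the last step measurable, take the first suitable member of a fixed countable $W_2$-dense set.

Each $r_i$ is a weighted average of the leave-one-out residuals of observation $i$ in $L$ least squares fits. For $i\in\mathcal G$ and large $L$, all weights $w_{ij}$ are small. The contamination in (1) is then nearly Gaussian, and (2) removes it.

## 2 Finite samples

### 2.1 Many observations are kept

For a fixed design, $\mathcal G$ may be empty. Independent sampling prevents this.

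**Lemma 1.** *Let the rows of $X$ be i.i.d. from any distribution, and let $L\ge2$ and $n-p\ge2L^3$. Put $\gamma=\delta/(8L)$ and $\pi=\gamma^{L^3/2}$. Then*
$$P\big(|\mathcal G|<\pi n/8\big)\le\frac4\pi\exp\big(-\pi^2\gamma^4n/256\big).$$

### 2.2 The characteristic function

Under (C2), let $\varphi$ be the characteristic function of $\xi_0$, and let
$$\Lambda(h)=E\big[\xi_0^2\,(1\wedge h|\xi_0|)\big].$$
Then $\Lambda(h)\to0$ as $h\to0$, uniformly over $\mathcal U$. Write $\tilde\varphi$ for (2) with $\sigma$ in place of $\hat\sigma$.

**Theorem 1.** *Assume (C2) and fix $X$. Let $B$ be any symmetric matrix with $0\preceq B\preceq I$ and $BX=0$. Let $\mathcal G$ be any set of $N\ge1$ indices such that $B_{ii}\ge\theta>0$ and $\max_j|w_{ij}|\le\varepsilon\le1$ for $i\in\mathcal G$. If $|t|\varepsilon\le1$ and $t^2\Lambda(|t|\varepsilon)\le\theta$, then*
$$E|\tilde\varphi(t)-\varphi(t)|^2\le C\left(\frac{t^2\Lambda(|t|\varepsilon)}\theta+\frac{e^{2t^2/\theta}}{\sqrt{\theta N}}\right),$$
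*where $C$ is an absolute constant.*

The quantities $\theta$, $\varepsilon$ and $N$ can be read off the design.

### 2.3 Cumulants under a fixed design

For light-tailed errors we can say exactly how much a design reveals. Let $\kappa_k$ be the $k$-th cumulant of $F$, and put
$$S_k=\sum_{i,j}M_{ij}^k=\Big\|\sum_i(Me_i)^{\otimes k}\Big\|^2,\qquad k\ge2.$$
Define estimators recursively. Let $Q_k(z)$ be $k!$ times the homogeneous part of degree $k$ in $z$ of
$$\exp\Big(z'y-\sum_{j=2}^{k-1}\frac{\hat\kappa_j}{j!}\sum_hz_h^j\Big).$$
Set $\hat\kappa_k=S_k^{-1}\sum_iQ_k(Me_i)$, or $\hat\kappa_k=0$ if $S_k=0$. In particular, $\hat\kappa_2=\hat\sigma^2$.

**Theorem 2.** *Assume (C3) and let $k\ge2$.*

*(i) For each $\eta>0$ there is $C=C(k,c,\eta)$ such that, for all $n,p,X,\beta$ and $F$,*
$$P\big(\sqrt{S_k}\,|\hat\kappa_k-\kappa_k|>C\big)\le\eta.$$

*(ii) There is $b=b(k,c)>0$ such that, for every $X$ and every estimator $\tilde\kappa$,*
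$$\sup_{\beta,\,F\in\mathcal E_c}P\big(|\tilde\kappa-\kappa_k|\ge b\,(1\wedge S_k^{-1/2})\big)\ge\frac13.$$

For odd $k$ the terms of $S_k$ can cancel. The next lemma limits this cancellation.

**Lemma 2.** *Let $k\ge2$.*

*(i) Every design satisfies $S_k\ge k2^{-k}(n-2p)$.*

*(ii) If the rows of $X$ are i.i.d. from any distribution and $n-p\ge2$, then*
$$ES_k\ge4^{-k-1}(\delta/4)^{4k+2}(n-1),\qquad \operatorname{Var}S_k\le k^2n.$$

## 3 Asymptotics

### 3.1 Many variables and arbitrary features

Let $\mathcal P_n$ be the class of all distributions that satisfy (C1) and (C2) and have i.i.d. features $x_0,\dots,x_n$. The features may be discrete, collinear or without moments.

**Theorem 3.** *Suppose that $\limsup p_n/n<1$, and take $L=2\vee\lfloor(\log n)^{1/4}\rfloor$. Then*
$$\sup_{P\in\mathcal P_n}E_P\big[W_2(\hat F_n,F)/\sigma\big]\longrightarrow0.$$

The estimator uses no knowledge of $\mathcal U$, of $\sigma$ or of the feature distribution.

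Let $u_i^*$ be independent draws from $\hat F_n$. Couple them optimally with independent draws from $F$, coordinate by coordinate. The differences are independent and centered, so every vector $a$ satisfies
$$W_2\big(\operatorname{law}(a'u^*\mid T_n),\ \operatorname{law}(a'u)\big)\le\|a\|\,W_2(\hat F_n,F). \tag{3}$$
Hence resampling from $\hat F_n$ is consistent for the standardized least squares errors of all estimable contrasts simultaneously. These errors need not be asymptotically normal.

### 3.2 Prediction intervals of variable width

Let $\hat\beta=(X'X)^\dagger X'y$, and let $\mathcal X$ be the row space of $X$, which is $\mathbb R^p$ if $X$ has full rank. For $x\in\mathcal X$ put $a(x)=X(X'X)^\dagger x$. The prediction error at $x$ is then $u_0-a(x)'u$.

Let $\hat q_s(x)$ be the $s$-quantile of $u_0^*-a(x)'u^*$ given $T_n$. For $\alpha\in(0,1)$ define
$$PI_\alpha(T_n,x)=x'\hat\beta+\big(\hat q_{\alpha/2}(x),\ \hat q_{1-\alpha/2}(x)\big].$$
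Put $PI_\alpha(T_n,x)=\mathbb R$ for $x\notin\mathcal X$.

**Theorem 4.** *In the setting of Theorem 3, suppose that the laws in $\mathcal U$ have uniformly bounded densities. The following hold uniformly over $\mathcal P_n$.*

*(i) In probability,*
$$\sup_{x\in\mathcal X}\big|P\big(y_0\in PI_\alpha(T_n,x_0)\mid X,\,x_0=x\big)-(1-\alpha)\big|\longrightarrow0.$$

*(ii) Fix $C<\infty$, and let $A_n\subset\{x\in\mathcal X:\|a(x)\|\le C\}$ depend measurably on $X$ but not on the responses. Then*
$$E\big|P\big(y_0\in PI_\alpha(T_n,x_0),\,x_0\in A_n\mid T_n\big)-(1-\alpha)P(x_0\in A_n\mid T_n)\big|\longrightarrow0.$$

Suppose in addition that $P(x_0\in\mathcal X)\to1$ and $\|a(x_0)\|=O_P(1)$, so that the estimation error is $O_P(\sigma)$. Part (ii) then gives the training-conditional validity studied by Steinberger and Leeb. It also gives this validity within any prespecified subpopulation whose probability stays away from zero.

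The proof shows that $\hat q_s(x)$ lies between the true quantiles of levels $s\pm o_P(1)$, uniformly in $x$. In this sense the interval is asymptotically the equal-tailed interval that one would use if $F$ were known.

### 3.3 How many variables are allowed

**Theorem 5.** *Assume (C3). Call $F$ estimable if some estimator is $W_2$-consistent, uniformly over $\beta$ and $F\in\mathcal E_c$.*

*(i) For a given sequence of fixed designs, $F$ is estimable if and only if $S_k\to\infty$ for every $k\ge2$.*

*(ii) $F$ is estimable for every sequence of fixed $n\times p_n$ designs if and only if $n-2p_n\to\infty$.*

*(iii) $F$ is estimable uniformly over all distributions of i.i.d. features if and only if $\log(n-p_n)/\log n\to1$. The condition is necessary already for standard Gaussian features.*

Without a tail condition such as (C3), Theorem 3 has no counterpart for fixed designs.

**Proposition 6.** *If $\limsup p_n/n>0$, there are a sequence of fixed designs and two distinct error laws between which no test is consistent uniformly in $\beta$. Both laws are symmetric and have variance one, bounded densities and finite moments of all orders.*

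## 4 Remarks

### 4.1 Related methods

**Deconvolution.** The idea of removing a Gaussian component from residuals is that of El Karoui and Purdom (2018). The interval-length result of Steinberger and Leeb (2023) exhibits a conditionally Gaussian component for randomly scaled linear transforms of i.i.d. variables. For general features the ordinary residuals have no such structure, and Lemma 1 supplies residuals that do. Its proof uses the convexity argument of Kővári, Sós and Turán (1954). Lopes (2014) obtains a consistent residual bootstrap by another route, for designs of nearly low rank.

**Replicated observations.** Recovering an error law from replicates goes back to Kotlarski (1967); see also Li and Vuong (1998). These results assume nonvanishing characteristic functions. Proposition 6 uses the type of spectral gap known from reconstruction by higher-order correlations (Jaming and Kolountzakis 2003).

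**Cumulants.** The sums $S_3$ and $S_4$, and estimators of low-order cumulants from residuals, appear in Anscombe (1961), Pukelsheim (1980) and McCullagh and Pregibon (1987). Theorem 2 adds matching bounds for every order and every design.

**Distribution-free intervals.** The guarantees of Amann, Leeb and Steinberger (2025) need no linear model, but they average over $x_0$. Without a model, informative coverage given $x_0$ is impossible in general (Barber et al. 2021). Weighting by leverage, as in Fadnavis (2026), adjusts the scale of the prediction error. For non-Gaussian errors its shape also changes with $x_0$, which Theorem 4 accounts for.

### 4.2 Limitations and extensions

- We need a correct linear model with errors independent of the features. Infinite variance is not covered.
- Theorem 4 does not claim coverage conditional on both the training responses and a single $x_0$.
- Theorem 3 is a consistency result. Its tuning is chosen for the proof, and the resulting worst-case bounds converge very slowly.
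- Under (C2), we do not know how fast $p/n$ may tend to one.

## Appendix: Proofs

### A.1 Proof of Lemma 1

*One observation and one fit.* Fix $i\in I_0$. Let $E_l$ be the event that
$$(M_l)_{ii}\ge\delta/4\quad\text{and}\quad|(M_l)_{ij}|\le1/L\ \text{ for all }j\in I_0\setminus\{i\}.$$
We have $\operatorname{tr}M_1\ge n-Lm-p\ge\delta n/2$. By exchangeability $E(M_1)_{ii}\ge\delta/2$, and therefore $P((M_1)_{ii}\ge\delta/4)\ge\delta/4$.

Since $M_1$ is a projection,
$$\sum_{j\ne i}(M_1)_{ij}^2=(M_1)_{ii}\big(1-(M_1)_{ii}\big)\le1/4.$$
So the set $J=\{j\ne i:|(M_1)_{ij}|>1/L\}$ has at most $L^2/4$ elements. Given $(M_1)_{ii}$ and $|J|=s$, exchangeability makes $J$ a uniformly distributed $s$-subset of $(I_0\cup I_1)\setminus\{i\}$.

The assumption $\delta n\ge2L^3$ gives $m-L^2/4\ge\gamma n$. Hence $J\subset I_1$ with conditional probability at least $((m-s)/n)^s\ge\gamma^{L^2/4}$. It follows that
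$$P(E_1)\ge(\delta/4)\gamma^{L^2/4}\ge\gamma^{L^2/2}.$$

*All fits.* Given the features indexed by $I_0$, the events $E_1,\dots,E_L$ are independent and equally likely. By Jensen's inequality,
$$P(E_1\cap\dots\cap E_L)\ge P(E_1)^L\ge\pi.$$
An index $j\in I_l$ with $l\ge1$ enters only one fit, so $|B_{ij}|\le1/L$ always holds for such $j$. On the intersection we therefore have
$$B_{ii}\ge\delta/4,\qquad\max_{j\ne i}|B_{ij}|\le1/L. \tag{4}$$
As $|I_0|\ge n/2$, the expected number of $i\in I_0$ that satisfy (4) is at least $\pi n/2$. The set $\mathcal S$ of designs with at least $\pi n/4$ such indices thus has probability at least $\pi/4$.

*High probability.* Let $D$ be the least number of rows of $X$ that must be changed to reach $\mathcal S$. Changing one row changes $D$ by at most one. McDiarmid's (1989) inequality bounds the probability of each one-sided deviation of size $s$ from $ED$ by $e^{-2s^2/n}$. Hence
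$$P(D=0)\,P(D\ge s)\le\exp\Big(-\frac2n\big[(ED)^2+(s-ED)_+^2\big]\Big)\le e^{-s^2/n}.$$
Take $s=\pi\gamma^2n/16$. It remains to show that $D<s$ implies $|\mathcal G|\ge\pi n/8$.

Let $\tilde X\in\mathcal S$ differ from $X$ in fewer than $s$ rows. The ranges of $M_l$ and $\tilde M_l$ contain the same vectors vanishing on those rows, and these form a subspace of codimension at most $s$ in each. So $M_l-\tilde M_l$ is a difference of two projections of rank at most $s$. This gives $\|M_l-\tilde M_l\|_F^2\le2s$, and hence $\|B-\tilde B\|_F^2\le2s$.

At most $2s/\gamma^2=\pi n/8$ rows of $B-\tilde B$ have norm above $\gamma$. Every other $i\in I_0$ that satisfies (4) for $\tilde B$ belongs to $\mathcal G$. ∎

### A.2 Proof of Theorem 1

Take $\sigma=1$, and put $\eta=t^2\Lambda(|t|\varepsilon)/\theta\le1$. Below, $C$ denotes absolute constants, and $i,j$ range over $\mathcal G$.

Let $w_i=(w_{ih})_h$ and $b_i=e_i+w_i=Be_i/B_{ii}$. From $B^2\preceq B\preceq I$ we get
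$$\tau_i^2\le\|b_i\|^2\le\theta^{-1},\qquad\sum_{j}\langle b_i,b_j\rangle^2\le\theta^{-2}\|Bb_i\|^2\le\theta^{-3}. \tag{5}$$

Put $g(s)=\varphi(s)e^{s^2/2}$. Taylor's formula gives
$$|\varphi(s)-1+s^2/2|\le s^2\Lambda(|s|),\qquad|e^{-s^2/2}-1+s^2/2|\le s^4/8.$$
Since $E[\xi_0^2;\,|\xi_0|\ge1/2]\ge3/4$, we have $\Lambda(h)\ge3h/8$ for $h\le2$. Thus $|g(s)-1|\le Cs^2\Lambda(|s|)$ for $|s|\le2$.

Now use $\Lambda(2h)\le2\Lambda(h)$ and $|\prod_h(1+d_h)-1|\le\exp(\sum_h|d_h|)-1$. This yields
$$\Big|\prod_hg(tz_h)-1\Big|\le C\eta\quad\text{if }\|z\|_\infty\le2\varepsilon\text{ and }\|z\|^2\le4/\theta. \tag{6}$$

Let $\zeta_i=\exp(\iota tr_i+t^2\tau_i^2/2)$. Then $E\zeta_i=\varphi(t)\prod_hg(tw_{ih})$, so $|E\tilde\varphi(t)-\varphi(t)|\le C\eta$.

For $i\ne j$, let $z$ be $w_i-w_j$ with coordinates $i$ and $j$ set to zero. Independence gives
$$E\zeta_i\bar\zeta_j=\varphi\big(t(1-w_{ji})\big)\,\overline{\varphi\big(t(1-w_{ij})\big)}\ e^{t^2c_{ij}}\prod_hg(tz_h),$$
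where
$$c_{ij}=\tfrac12\big(\tau_i^2+\tau_j^2-\|z\|^2\big)=\langle b_i,b_j\rangle-w_{ij}-w_{ji}+\tfrac12\big(w_{ij}^2+w_{ji}^2\big).$$
The first expression shows that $c_{ij}\le1/\theta$. Since $\varphi$ is 1-Lipschitz, (6) implies
$$\big|E\zeta_i\bar\zeta_j-|\varphi(t)|^2\big|\le|t|\big(|w_{ij}|+|w_{ji}|\big)+C\eta+Ct^2e^{t^2/\theta}|c_{ij}|.$$
By (5) and the Cauchy–Schwarz inequality,
$$\frac1{N^2}\sum_{i\ne j}|w_{ij}|\le(\theta N)^{-1/2},\qquad\frac1{N^2}\sum_{i\ne j}|c_{ij}|\le5\,\theta^{-3/2}N^{-1/2}.$$
The pairs $i=j$ contribute at most $e^{t^2/\theta}/N$ to $E|\tilde\varphi(t)|^2$. Insert these bounds in
$$E|\tilde\varphi-\varphi|^2=\big(E|\tilde\varphi|^2-|\varphi|^2\big)-2\operatorname{Re}\big[\bar\varphi\,(E\tilde\varphi-\varphi)\big],$$
and use $\max(|t|,t^2/\theta)\le e^{t^2/\theta}$. ∎

### A.3 Proof of Theorem 2

Put $D_k=\sum_ie_i^{\otimes k}$ and $\Theta_k=\sum_i(Me_i)^{\otimes k}$. Then $\Theta_k$ is the orthogonal projection of $D_k$ onto $\mathcal N^{\otimes k}$, and $\|\Theta_k\|^2=S_k$. For $z\in\mathcal N$ we have $z'y=z'u$ and $\sum_hz_h^k=\langle\Theta_k,z^{\otimes k}\rangle$.

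**(i)** Define the Appell polynomials $\mathsf a_r$ of $F$ by the formal identity
$$\frac{e^{tx}}{Ee^{tu_0}}=\sum_{r\ge0}\mathsf a_r(x)\frac{t^r}{r!}.$$
Then $E\mathsf a_r(u_0)=0$ for $r\ge1$. Let $\mathsf A_r$ be the tensor whose entry at $(i_1,\dots,i_r)$ is $\prod_h\mathsf a_{n_h}(u_h)$, where $n_h$ counts the occurrences of $h$ in the tuple. Put $\mathsf A_0=1$.

Two entries of $\mathsf A_r$ are orthogonal in $L^2$ unless they involve the same set of indices. At most $r^r$ entries share such a set, and their second moments are bounded in terms of $r$ and $c$. So every deterministic tensor $U$ of order $r$ satisfies
$$E\langle U,\mathsf A_r\rangle^2\le C(r,c)\|U\|^2. \tag{7}$$

For $z\in\mathcal N$, the series defining $Q_k(z)$ factors as
$$\Big(\sum_{r\ge0}\frac{\langle\mathsf A_r,z^{\otimes r}\rangle}{r!}\Big)\exp\Big(\sum_{j=2}^{k-1}\frac{\kappa_j-\hat\kappa_j}{j!}\langle\Theta_j,z^{\otimes j}\rangle+\sum_{j\ge k}\frac{\kappa_j}{j!}\langle\Theta_j,z^{\otimes j}\rangle\Big).$$
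Assume $S_k>0$, as otherwise there is nothing to prove. Extract the part of degree $k$ and sum over $z=Me_i$. This shows that $S_k(\hat\kappa_k-\kappa_k)$ is a linear combination, with coefficients depending only on $k$, of the terms
$$\big\langle\Theta_k,\ \mathsf A_r\otimes\Theta_{j_1}\otimes\dots\otimes\Theta_{j_s}\big\rangle\prod_{h=1}^s(\kappa_{j_h}-\hat\kappa_{j_h}).$$
Here $r,s\ge0$, $2\le j_h<k$ and $r+j_1+\dots+j_s=k$.

The inner product equals $\langle U,\mathsf A_r\rangle$ for a deterministic $U$, and $\|U\|^2\le S_k\prod_hS_{j_h}$ by the Cauchy–Schwarz inequality. By (7), $\sqrt{S_k}\,|\hat\kappa_k-\kappa_k|$ is at most a sum of boundedly many terms
$$|Z|\prod_h\sqrt{S_{j_h}}\,|\hat\kappa_{j_h}-\kappa_{j_h}|,\qquad EZ^2\le C(k,c).$$
Induction on $k$ proves (i).

**A reduction for lower bounds.** Suppose that the laws of $(X,Mu)$ under two error distributions are at total variation distance at most $\Delta$, where $X$ is fixed or has the same law in both cases. Then, for every test,
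$$\text{the two error probabilities, each maximized over }\beta,\text{ sum to at least }1-\Delta. \tag{8}$$

To see this, couple the two error vectors $u$ and $\tilde u$, with a common $X$, so that $Mu=M\tilde u$ with probability at least $1-\Delta$. On that event $u-\tilde u=Xd$ for some $d\in\mathbb R^p$. Draw $\beta\sim N(0,R^2I)$ independently. The distance between $N(0,R^2I)$ and $N(d,R^2I)$ tends to zero as $R\to\infty$. By dominated convergence, the distance between the two resulting laws of $(X,y)$ has upper limit at most $\Delta$. This proves (8).

**(ii)** For $s\in[0,1]$, let $K_s$ be the real function with Fourier transform $\exp(-t^{2k}+s(\iota t)^k)$. It integrates to one. Shifting the contour in the inversion formula gives $|K_s(x)|\le C_ke^{-2|x|}$, uniformly in $s$.

Let $\lambda(x)=e^{-|x|}/2$ and $h_s(x)=\int\lambda(x-\nu z)K_s(z)\,dz$. For a sufficiently small $\nu=\nu(k)>0$,
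$$\Big|\frac{h_s(x)}{\lambda(x)}-1\Big|\le\int\big(e^{\nu|z|}-1\big)|K_s(z)|\,dz\le1.$$
So $h_s$ is a probability density bounded by $2\lambda$.

Let $F_s$ be its convolution with $N(0,1)$. The characteristic function of $F_s$ is
$$(1+t^2)^{-1}\exp\big(-t^2/2-(\nu t)^{2k}+s(\iota\nu t)^k\big).$$
Thus $F_s$ has mean zero, and $\kappa_k(F_s)-\kappa_k(F_0)=k!\,\nu^ks$.

Let $f_s$ be the density of $Mu$ on $\mathcal N$ under $F_s$. Its Fourier transform at $z\in\mathcal N$ is that of $f_0$ multiplied by $\exp(s(\iota\nu)^k\langle\Theta_k,z^{\otimes k}\rangle)$. Hence
$$\partial_sf_s=(-\nu)^k\langle\Theta_k,\nabla^k\rangle f_s.$$
Each $f_s$ is the convolution of a probability measure with the standard Gaussian density $\phi$ on $\mathcal N$. Moreover, $\langle\Theta_k,\nabla^k\rangle\phi=H\phi$ for a Hermite polynomial $H$ with $\int H^2\phi=k!\,S_k$. Therefore $\|\partial_sf_s\|_1\le\nu^k\sqrt{k!\,S_k}$, and
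$$\|f_s-f_0\|_1\le s\,\nu^k\sqrt{k!\,S_k}. \tag{9}$$

Take $s=1\wedge(2\nu^k\sqrt{k!\,S_k})^{-1}$, so that (8) applies with $\Delta=1/4$. A common rescaling, depending only on $c$, places all $F_s$ in $\mathcal E_c$. An estimator of $\kappa_k$ gives a test by choosing the nearer of the two cumulants, and (ii) follows. ∎

### A.4 Proof of Lemma 2

**(i)** Put $d_i=2M_{ii}-1\in[-1,1]$. Then $\sum_{j\ne i}M_{ij}^2=(1-d_i^2)/4$. By Bernoulli's inequality,
$$2^k\sum_jM_{ij}^k\ge(1+d_i)^k-(1-d_i^2)^{k/2}\ge kd_i.$$
Sum over $i$ and use $\sum_id_i\ge n-2p$.

**(ii)** Deleting a row of $X$ replaces $\mathcal N$ by a subspace of codimension at most one, so it cannot increase $S_k$. If $z$ is a unit vector spanning the lost direction, the decrease is at most
$$k\,\|D_k(z,\cdot,\dots,\cdot)\|^2=k\sum_hz_h^2=k.$$
Replacing a row therefore changes $S_k$ by at most $k$. The Efron–Stein inequality gives the variance bound.

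For the mean, put $\theta=\delta/4$. For $a\in\{1,2\}$, let $z_a$ be the projection of $e_a$ onto the vectors of $\mathcal N$ supported in $\{a,3,\dots,n\}$, and let $\mu_a$ be its $a$-th coordinate. By exchangeability,
$$E\mu_a\ge\frac{n-1-p}{n-1}\ge2\theta.$$
So the event $E_a=\{\mu_a\ge\theta\}$ has probability at least $\theta$.

Put $v_a=(z_a-\mu_ae_a)1_{E_a}$. Given $x_3,\dots,x_n$, the vectors $v_1$ and $v_2$ are i.i.d. Let $f$ be the coordinatewise $(k-1)$-th power of $v_1$. Then
$$\theta^k1_{E_1}\le\Big|\sum_hz_{1h}^k\Big|+|\langle f,v_1\rangle|. \tag{10}$$
The sum in (10) is a diagonal entry of the tensor $\Theta_k$ of a sample of size $n-1$. By exchangeability and the monotonicity just noted, its mean square is at most $ES_k/(n-1)$.

For the second term, let $\Gamma=E(v_1v_1'\mid x_3,\dots,x_n)$. Almost surely $v_1$ lies in the range of $\Gamma$, and $E[v_1'\Gamma^\dagger v_1]=E\operatorname{rank}\Gamma\le n$. The Cauchy–Schwarz inequality gives
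$$\big(E|\langle f,v_1\rangle|\big)^2\le n\,E[f'\Gamma f]=n\,E\langle f,v_2\rangle^2. \tag{11}$$

The last inner product vanishes off $E_1\cap E_2$. On this event $M_{11},M_{22}\ge\theta$, and
$$z_1=M\Big(e_1-\frac{M_{12}}{M_{22}}e_2\Big),\qquad z_2=M\Big(e_2-\frac{M_{12}}{M_{11}}e_1\Big).$$
Consequently
$$\langle f,v_2\rangle=\sum_hz_{1h}^{k-1}z_{2h}=\Big\langle\Theta_k,\ \Big(e_1-\frac{M_{12}}{M_{22}}e_2\Big)^{\otimes(k-1)}\otimes\Big(e_2-\frac{M_{12}}{M_{11}}e_1\Big)\Big\rangle.$$

Expand this into $2^k$ terms. An entry of $\Theta_k$ that involves both indices 1 and 2 has a coefficient of modulus at most $\theta^{-k}$. By exchangeability, the mean square of such an entry is at most $ES_k/(n(n-1))$.

The two remaining entries have coefficients of modulus at most $\theta^{-k}|M_{12}|$. Since $\sum_jM_{1j}^2\le1$, exchangeability also gives
$$E\big[M_{12}^2\,(\Theta_k)_{1\dots1}^2\big]\le\frac{ES_k}{n(n-1)},$$
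and likewise for $(\Theta_k)_{2\dots2}$. Hence
$$E\langle f,v_2\rangle^2\le(2/\theta)^{2k}\frac{ES_k}{n(n-1)}.$$
Taking expectations in (10) and using (11), we obtain
$$\theta^{k+1}\le2(2/\theta)^k\sqrt{ES_k/(n-1)},$$
which is the claim. ∎

### A.5 Proof of Theorem 3

Consider any sequence $P_n\in\mathcal P_n$. By scale equivariance we may take $\sigma=1$. The class $\mathcal U$ is relatively compact in $W_2$. Passing to a subsequence, we may assume that the error laws converge in $W_2$ to a law $F_\infty$ with mean zero and variance one.

With $d=\operatorname{rank}M\ge n-p$,
$$\hat\sigma^2-1=\frac1d\sum_iM_{ii}(u_i^2-1)+\frac1d\sum_{i\ne j}M_{ij}u_iu_j.$$
The second term is centered with variance at most $2/d$. By truncation at any level $K$, the first has $L^1$ norm at most $K^2d^{-1/2}+2E[u_0^2;\,|u_0|>K]$. Thus $\hat\sigma\to1$ in probability.

Since $\delta$ is bounded away from zero, our choice of $L$ makes $\pi$ and $\gamma$ in Lemma 1 of order $n^{-o(1)}$. Hence $|\mathcal G|\to\infty$ in probability. Apply Theorem 1 given $X$, with $\theta=\delta/8$ and $\varepsilon=16/(\delta L)\to0$. It shows that $\tilde\varphi(t)-\varphi(t)\to0$ in probability for each $t$.

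By (5), $E(|r_i|\mid X)\le\theta^{-1/2}$ for $i\in\mathcal G$. So, with probability tending to one,
$$|\hat\varphi(t)-\tilde\varphi(t)|\le e^{t^2/(2\theta)}\,|t|\,|\hat\sigma^{-1}-1|\,\frac1{|\mathcal G|}\sum_{i\in\mathcal G}|r_i|,$$
and the right side is $o_P(1)$. Dominated convergence gives $\rho(\hat\varphi,\varphi)\to0$ in probability.

The function $\psi$ chosen in step 4 satisfies $\rho(\psi,\varphi)\le2\rho(\hat\varphi,\varphi)+1/n$. Characteristic functions of laws with second moment one are 1-Lipschitz, so their convergence in $\rho$ implies pointwise convergence. The chosen law therefore converges weakly to $F_\infty$, in probability. All second moments equal one, so it also converges in $W_2$.

Together with $\hat\sigma\to1$, this gives $W_2(\hat F_n,F)\to0$ in probability. Convergence in mean follows from $W_2(\hat F_n,F)\le\hat\sigma+1$ and $E\hat\sigma^2=1$. ∎

### A.6 Proof of Theorem 4

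Take $\sigma=1$, and let $K$ bound the error densities. We use Theorem 1.2 of Rudelson and Vershynin (2015): if independent real variables have densities bounded by $K$, then any linear combination with a unit coefficient vector has a density bounded by $\sqrt2K$.

**(i)** Let $H_x$ be the c.d.f. of $u_0-a(x)'u$ given $X$, with quantiles $q_s(x)$, and let $\hat H_x$ be its bootstrap version. Write $W=W_2(\hat F_n,F)$.

Divide both variables by $(1+\|a(x)\|^2)^{1/2}$. By (3), they can then be coupled with mean square difference at most $W^2$. Markov's inequality at level $W^{2/3}$ and the density bound give
$$\sup_{x\in\mathcal X}\|\hat H_x-H_x\|_\infty\le\Delta_n:=(1+\sqrt2K)\,W^{2/3}.$$
By Theorem 3, $\Delta_n\to0$ in probability, uniformly over $\mathcal P_n$.

Fix a small $\eta>0$. On $\{\Delta_n<\eta\}$ we have
$$q_{s-\eta}(x)\le\hat q_s(x)\le q_{s+\eta}(x)$$
for $s\in\{\alpha/2,1-\alpha/2\}$ and all $x\in\mathcal X$. So $PI_\alpha(T_n,x)$ lies between two comparison intervals whose offsets from $x'\hat\beta$ depend only on $(X,x)$. Given $X$ and $x_0=x$, these have coverage $1-\alpha\mp2\eta$. The supremum in (i) is thus at most $2\eta+P(\Delta_n\ge\eta\mid X)$, which proves (i).

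**(ii)** Given $T_n$ and $x_0=x$, the coverage of either comparison interval has the form $h_x(a(x)'u)$. Here $h_x:\mathbb R\to[0,1]$ is $2K$-Lipschitz and does not depend on the responses. By the comparison above, it suffices to show that
$$E\operatorname{Var}\Big(\int_{A_n}h_x\big(a(x)'u\big)\,P(x_0\in dx)\ \Big|\ X\Big)\longrightarrow0. \tag{12}$$

Let $\tilde x_0$ be another independent feature vector. Put $a=a(x_0)$ if $x_0\in A_n$ and $a=0$ otherwise, and define $b$ in the same way from $\tilde x_0$. Let $M^+$ be the residual projection of the design with both new rows appended.

If both points lie in $A_n$, the range of $M^+$ is the orthogonal sum of $\mathcal N$ and the span of $(-a,1,0)$ and $(-b,0,1)$. The last $2\times2$ block of $M^+$ is then the inverse of the Gram matrix of these two vectors. Therefore
$$|\langle a,b\rangle|\le(1+C^2)^2\,|M^+_{n+1,n+2}|.$$
By exchangeability $E(M^+_{n+1,n+2})^2\le1/(n+1)$. With $\Gamma=E(aa'\mid X)$, it follows that
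$$E\sum_ja_j^2b_j^2=E\sum_j\Gamma_{jj}^2\le E\|\Gamma\|_F^2=E\langle a,b\rangle^2\longrightarrow0. \tag{13}$$

Now consider deterministic sequences $a,b$ of norm at most $C$ with $\langle a,b\rangle\to0$ and $\sum_ja_j^2b_j^2\to0$. Choose $\varepsilon_n\to0$ such that $\varepsilon_n^{-2}\sum_ja_j^2b_j^2\to0$. Split the coordinates into three groups: those with $|a_j|>\varepsilon_n$, the others with $|b_j|>\varepsilon_n$, and the rest.

On the first group the norm of $b$ tends to zero, and on the second the norm of $a$ does. On the third, all weights are at most $\varepsilon_n$ and the inner product tends to zero. By Lindeberg's theorem, every subsequential limit of the third group's contribution to $(a'u,b'u)$ is a pair of independent normal variables.

The three groups are independent, so every subsequential weak limit of $(a'u,b'u)$ is a product law. By tightness and the Arzelà–Ascoli theorem, the covariance of $h(a'u)$ and $\tilde h(b'u)$ tends to zero. This convergence is uniform over $2K$-Lipschitz functions $h,\tilde h$ with values in $[0,1]$, and over $\mathcal U$.

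The left side of (12) is an average of such covariances. So (13) and bounded convergence prove (12). ∎

### A.7 Proof of Theorem 5

**(i)** The class $\mathcal E_c$ is $W_2$-compact. On it, the cumulants are continuous and determine the law. Hence the metric
$$\sum_{k\ge2}2^{-k}\big(1\wedge|\kappa_k(G)-\kappa_k(\tilde G)|\big)$$
is uniformly equivalent to $W_2$ on $\mathcal E_c$.

Estimate $F$ by a law $G\in\mathcal E_c$ that minimizes $\sum_k2^{-k}(1\wedge|\kappa_k(G)-\hat\kappa_k|)$ up to $1/n$. If every $S_k\to\infty$, Theorem 2(i) shows that this estimator is uniformly consistent.

Conversely, suppose some $S_k$ is bounded along a subsequence. By (8) and (9), for a fixed small $s>0$ no test separates the rescaled laws $F_0$ and $F_s$ consistently. These laws are distinct, so $F$ is not estimable.

**(ii)** Sufficiency follows from (i) and Lemma 2(i).

For necessity, suppose first that $n\ge2p$. Use indicators of $p$ disjoint pairs as regressors, and let the other rows be zero. Each pair contributes nothing to $S_3$, so $S_3=n-2p$. If $n<2p$, use indicators of $n-p$ pairs and $2p-n$ singletons, which gives $S_3=0$. By (i), estimability for these designs requires $n-2p\to\infty$.

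**(iii)** If $\delta=n^{-o(1)}$, Lemma 2(ii) and Chebyshev's inequality give $S_k\to\infty$ in probability for each $k$, uniformly over feature distributions. The bound in Theorem 2(i) is uniform in $X$, so the estimator from (i) is uniformly consistent.

Otherwise, $n-p\le n^{1-\eta}$ along a subsequence for some $\eta\in(0,1)$. For standard Gaussian features, $M_{ii}$ has the beta distribution with parameters $(n-p)/2$ and $p/2$. Hence
$$EM_{ii}^j\le\big((n-p+2j)/n\big)^j.$$
Markov's inequality with a fixed integer $j>2/\eta$ shows that $\max_iM_{ii}\le n^{-\eta/2}$ with probability tending to one.

All entries of $M$ are bounded in modulus by $\max_iM_{ii}$, so
$$S_k\le(n-p)\big(\max_iM_{ii}\big)^{k-2}.$$
For $k>2+2/\eta$, this tends to zero in probability along the subsequence. By (8) and (9), the rescaled laws $F_0$ and $F_1$ cannot be separated. ∎

### A.8 Proof of Proposition 6

There is an integer $K$ such that $n\le Kp_n$ along a subsequence. For these $n$, partition the observations into $p_n$ groups of size at most $K$, and use the group indicators as regressors.

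Let $f_0$ be an even Schwartz probability density whose characteristic function $\varphi_0$ vanishes outside $[-1,1]$. One example is the normalized square of the Fourier transform of an even smooth bump supported in $[-1/2,1/2]$. With $\omega=K+1$, put
$$f_\pm(x)=f_0(x)(1\pm\cos\omega x).$$
These are distinct symmetric densities, with characteristic functions
$$\varphi_\pm(t)=\varphi_0(t)\pm\tfrac12\big[\varphi_0(t-\omega)+\varphi_0(t+\omega)\big].$$
Since $\varphi_+=\varphi_-$ near zero, all their moments agree.

A vector $z\in\mathcal N$ sums to zero on each group $I$, and
$$\prod_{j\in I}\varphi_\pm(z_j)=\sum_{s\in\{-1,0,1\}^I}\big(\pm\tfrac12\big)^{\sum_j|s_j|}\prod_{j\in I}\varphi_0(z_j-s_j\omega).$$
A nonzero term requires $\omega|\sum_js_j|\le K$. This forces $\sum_js_j=0$, so that $\sum_j|s_j|$ is even. The product therefore does not depend on the sign, and $Mu$ has the same law under $f_+$ and $f_-$. Rescale both densities to variance one and apply (8) with $\Delta=0$. ∎
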